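# The Accuracy Limit of Noninformative Sampling under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dummies can make a random sample differentially private, and we determine how accurate such a sample can be. We consider all noninformative designs: individuals are selected with arbitrary multiplicities and dependence, and dummies are added, without reference to the confidential attributes. Let $n$ individuals be classified into $J$ cells, allow on average $\mu$ dummies per cell in the published file, and fix the budget $\epsilon$ of pure differential privacy. Suppose that $J$ and $n/J$ diverge, $\mu=o(J)$, and $\mu$ stays away from zero. Then the minimax total squared error of the population frequencies, over all these designs and all estimators, is asymptotically $n(1+1/\mu)/(e^\epsilon-1)$. An explicit design of fixed size attains it. For all $n\ge J\ge3$ and $\mu\ge1$, the error is of order $J+n\exp(-2\epsilon\mu/J)$, up to a factor in the exponent that is arbitrarily close to one for large $J$. Hence, as $J$ and $n/J$ diverge, the total number of dummies at which sampling reaches the order of accuracy of Laplace noise is about $J^2\log(n/J)/(2\epsilon)$.

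*Keywords: Confidentiality, Dummy records, Microdata, Minimax risk, Sampling design*

## 1 Introduction

A public use file usually holds the records of only some respondents. Sampling is attractive as a mask because it yields nonnegative integer frequencies, a size chosen by the agency, and simple unbiased estimators. Its protection, however, falls short of differential privacy (Dwork et al., 2006), since a record cannot be drawn from an empty cell. Chaudhuri and Mishra (2006) and Li et al. (2012) obtain relaxed guarantees by excluding or suppressing rare values.

The original, or pure, guarantee can be recovered by adding dummies. The synthesizer of Machanavajjhala et al. (2008) needs a dummy weight proportional to the size of the file, and Hoshino (2023) shows the same for simple random sampling. He then considers sampling by the Bell polynomial distribution (BPD), and finds that quasi-multinomial sampling needs only a bounded weight per cell when $\epsilon>1$. Its variance exceeds that of multinomial sampling, which is usually larger than that of discrete Laplace noise.

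This leaves the potential of sampling open. A better design might lie outside the BPD, and a nonlinear estimator might extract more from the file. We therefore ask which design is the best, and whether any design can compete with Laplace noise.

We answer both questions for noninformative designs, in which neither the selection nor the dummies depend on the confidential attributes. The loss is the total squared error of the $J$ population frequencies, and $\epsilon$ is fixed. Let $\mu$ be the allowed mean number of dummies per cell.

Theorem 1 treats the case where $J$ and $n/J$ diverge, $\mu=o(J)$, and $\mu$ is bounded away from zero. The minimax error is then asymptotically
$$\frac{n}{e^\epsilon-1}\Big(1+\frac1\mu\Big).$$
Thus no design in this range is more accurate, to first order, than a simple random sample of a fraction $1-e^{-\epsilon}$ of the population.

Theorem 2 treats all $n\ge J\ge3$ and $\mu\ge1$. Beyond $\mu$ of order $J$, the error decreases exponentially in $\mu/J$ until it reaches the order $J$ of Laplace noise. For large $J$ the rate of decrease is $2\epsilon$. Both lower bounds hold for arbitrary estimators. Both upper bounds use a file of fixed size and a linear unbiased estimator.

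The difficulty lies in dependence. If individuals are selected independently, one cell suffices to show that each must be omitted with probability at least $e^{-\epsilon}$. For dependent selection this is false. A design may publish nearly everybody on most occasions and omit many individuals on a rare occasion, and Theorem 2 uses exactly this device. We show that the device is exposed by the other cells, because a thin sample rarely reproduces all of their frequencies.

The closest construction is due to Murakami et al. (2025). They obtain pure differential privacy from Bernoulli sampling at the rate $1-e^{-\epsilon/2}$ with geometric dummies. Our design for Theorem 1 is a fixed-size version of this combination at a general rate. Feldman et al. (2026) study nonnegative noise added to a subsampled count. Bun et al. (2022) ask whether complex designs amplify the privacy of another mechanism, and Bonnéry and Jamme (2025) evaluate the privacy of the Horvitz–Thompson estimator. Abowd et al. (2021) prove a logarithmic price for publishing microdata by any mechanism. To our knowledge, the optimum over all noninformative designs has not been determined before.

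Two ingredients are familiar. Our lower bounds start from group privacy, as in the packing argument of Hardt and Talwar (2010). Mixing in a rare mechanism of wide support is a standard way to obtain pure privacy (Balcer and Vadhan, 2019; Lin et al., 2025), and Ghazi et al. (2023) use rare omission of inputs in the shuffle model.

Section 2 defines designs and their risk. Section 3 states the two limits. Section 4 describes the optimal design for few dummies and compares it with quasi-multinomial sampling. Section 5 returns to Laplace noise and discusses the scope of the results. The proofs are given in the Appendix.

## 2 Preliminaries

We write $\mathbb N_0$ for the nonnegative integers, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. The budget $\epsilon>0$ is fixed throughout, and
$$\omega:=e^\epsilon-1 .$$

### 2.1 Sampling designs

Individual $i\in[n]$ belongs to the cell $x_i\in[J]$, where $J\ge2$. The population is $\boldsymbol x=(x_1,\dots,x_n)$, and its frequency vector is $\vec n=(n_1,\dots,n_J)$. The size $n$ is public.

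**Definition 1** *A (noninformative) design is a distribution of $(\boldsymbol W,\boldsymbol D)\in\mathbb N_0^n\times\mathbb N_0^J$ that does not depend on $\boldsymbol x$. It publishes $\vec m=(m_1,\dots,m_J)$, where*
$$m_j=D_j+\sum_{i:x_i=j}W_i .\tag{1}$$
*Its load is $J^{-1}\sum_j\mathrm E(D_j)$. It has fixed size $m$ if $\sum_iW_i+\sum_jD_j=m$ with probability one.*

Here $W_i$ is the number of copies of individual $i$, and $D_j$ is the number of dummies in cell $j$. No independence is assumed among these $n+J$ variables.

The definition covers sampling with or without replacement, and stratified, systematic or multistage sampling on a public frame. It also covers every BPD sampling of Hoshino (2023). Indeed, apply the BPD to $n+J$ units, giving weight one to each individual and weight $\gamma_j$ to the dummy of cell $j$. The identity
$$B_m(\lambda+\lambda',\boldsymbol w)=\sum_{k=0}^m\binom mkB_k(\lambda,\boldsymbol w)B_{m-k}(\lambda',\boldsymbol w)$$
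for Bell polynomials shows that merging the units as in (1) gives the BPD with weights $n_j+\gamma_j$.

We call a design symmetric if it is invariant under permutations of $\boldsymbol W$ and under permutations of $\boldsymbol D$. For such a design let $f=\mathrm E(W_i)>0$, and let $\mu=\mathrm E(D_j)$ be the load. Then
$$\tilde n_j=(m_j-\mu)/f\tag{2}$$
is unbiased for $n_j$. If the size is fixed, putting $\gamma=\mu/f$ gives
$$\mathrm E(m_j)=m\,\frac{n_j+\gamma}{n+J\gamma}.\tag{3}$$
This is the mean of BPD sampling with the dummy weight $\gamma$ in every cell.

### 2.2 Differential privacy and risk

**Definition 2** *A design is $\epsilon$-differentially private ($\epsilon$-DP) if $\mathrm P(\vec m;\boldsymbol x)\le e^\epsilon\,\mathrm P(\vec m;\boldsymbol x')$ for all $\vec m$ and all populations $\boldsymbol x,\boldsymbol x'$ that differ in the cell of one individual.*

An estimator $\hat n$ is any function of $\vec m$ with values in $\mathbb R^J$. We study the minimax risk
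$$R(n,J,\mu):=\inf\ \max_{\boldsymbol x}\ \mathrm E\|\hat n(\vec m)-\vec n\|^2,$$
where the infimum is over all $\epsilon$-DP designs of load at most $\mu$ and all estimators. The size of the file is unrestricted and may be random.

There are two benchmarks. Discrete Laplace noise has the risk $2Je^{-\epsilon/2}/(1-e^{-\epsilon/2})^2$, which does not grow with $n$. Simple random sampling without replacement of a fraction $f$, which is not private, has the risk
$$\frac{n^2}{n-1}\,\frac{1-f}{f}\Big\{1-\sum_j(n_j/n)^2\Big\}\tag{4}$$
for the usual estimator. This is about $n(1-f)/f$ when the population is spread over many cells.

## 3 Theory of Optimal Private Sampling

### 3.1 Few dummies

We begin with the case of practical interest, where the number of dummies per cell is small relative to the number of cells.

**Theorem 1** *Fix $\epsilon>0$. Suppose that $J\to\infty$, $n/J\to\infty$, $\mu/J\to0$ and $\liminf\mu>0$. Then*
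$$R(n,J,\mu)=(1+o(1))\,\frac{n}{e^\epsilon-1}\Big(1+\frac1\mu\Big).\tag{5}$$
*The right hand side is attained by symmetric designs of fixed size with the estimator (2).*

By (4), the optimum is as accurate as simple random sampling with the fraction $f$ that solves
$$\frac{1+f/\mu}{1-f}=e^\epsilon .\tag{6}$$
The two factors in (6) correspond to the two ends of a move. An individual who leaves an otherwise empty cell reduces its mean from $\mu+f$ to $\mu$. In the cell of arrival, the individual goes unseen with probability $1-f$. The proof shows that no dependence in the design can avoid paying for both.

Table 1 gives the constant in (5). One dummy per cell already comes within a factor of two of the best accuracy available with any $\mu=o(J)$.

**Table 1: Limiting risk per individual, $(1+1/\mu)/(e^\epsilon-1)$**

| $\mu$ | $\epsilon=1/2$ | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=4$ | $\epsilon=7$ |
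|---|---|---|---|---|---|
| 0.1 | 17.0 | 6.40 | 1.72 | .205 | .0100 |
| 1 | 3.08 | 1.16 | .313 | .0373 | .00183 |
| 10 | 1.70 | .640 | .172 | .0205 | .00100 |
| $\to\infty$ | 1.54 | .582 | .157 | .0187 | .000913 |

### 3.2 Many dummies

The condition $\mu=o(J)$ cannot be dropped from Theorem 1. The next result is not asymptotic.

**Theorem 2** *For every $\epsilon>0$ and $\eta\in(0,1)$ there are positive constants $c$ and $C$, depending only on $\epsilon$ and $\eta$, such that for all $n\ge J\ge3$ and $\mu\ge1$,*
$$c\Big\{J+n\exp\Big(-\frac{2(1+\eta)\epsilon\mu}{J-2}\Big)\Big\}\le R(n,J,\mu)\le C\Big\{J+n\exp\Big(-\frac{2(1-\eta)\epsilon\mu}{J+2}\Big)\Big\}.\tag{7}$$
*The upper bound is attained by a symmetric design of fixed size with the estimator (2).*

The exponent has a simple explanation. A cell of slightly more than $\mu$ individuals must look empty with probability at least about $e^{-\epsilon\mu}$. On that event a positive fraction of the population is omitted, so the typical squared error is of order $n$. Reducing it to $V$ by chance has probability about $(V/n)^{J/2}$. Equating the two probabilities gives $V\approx n\exp(-2\epsilon\mu/J)$.

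The design for the upper bound is a mixture. Its main component publishes almost everybody. Its rare component draws negative binomial multiplicities, which omit most individuals and replicate the others. Both components have the same mean multiplicity, which allows the rare one to imitate the main one in every cell.

**Corollary 1** *Fix $\epsilon>0$, and let $J\to\infty$ and $n/J\to\infty$. If $R(n,J,\mu)=O(J)$ then*
$$\mu\ge(1-o(1))\,\frac{J}{2\epsilon}\log\frac nJ .$$
*Conversely, for every fixed $\eta>0$, the load $\mu=(1+\eta)J\log(n/J)/(2\epsilon)$ gives $R(n,J,\mu)=O(J)$.*

The total number of dummies is $J\mu$, so the threshold is quadratic in the number of cells.

## 4 Flat Sampling

This section presents the design that attains (5). We call it flat because all arrangements of a given number of dummies are equally likely.

**Definition 3** *Flat sampling of size $m\ge1$ gives probability proportional to $\omega^{\sum_iW_i}$ to each $(\boldsymbol W,\boldsymbol D)\in\{0,1\}^n\times\mathbb N_0^J$ with $\sum_iW_i+\sum_jD_j=m$.*

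**Theorem 3** *For all $n\ge1$, $J\ge2$, $m\ge1$ and $\epsilon>0$, flat sampling is $\epsilon$-DP. Let $f=\mathrm E(W_i)$ and $\mu=\mathrm E(D_j)$. Then the estimator (2) satisfies*
$$\mathrm V(\tilde n_j)\le n_j\frac{1-f}{f}+\frac{\mu(1+\mu)}{f^2},\qquad\text{where}\quad\frac{1-f}{f}\le\frac{1+1/\mu}{e^\epsilon-1}.\tag{8}$$
*For every $\mu^*\ge1/J$, some size $m$ gives $\mu^*-1/J<\mu\le\mu^*$.*

Privacy places no condition on the size or on the budget. The size only decides the balance between real records and dummies. Generation is elementary.

**Algorithm 1** *The following procedure performs flat sampling.*

1. *Draw $K\in\{0,\dots,\min(m,n)\}$ with probability proportional to $\binom nK\omega^K\binom{m-K+J-1}{J-1}$.*
2. *Draw a simple random sample of $K$ individuals without replacement.*
3. *Draw $\boldsymbol D$ uniformly from the nonnegative integer vectors with sum $m-K$.*
4. *Publish the combined frequencies. Do not publish $K$.*

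In terms of the dummy weight $\gamma$ of (3), the second inequality of (8) reads
$$f\ge1-e^{-\epsilon}(1+1/\gamma).$$
Hence any weight above $1/(e^\epsilon-1)$ supports a positive sampling fraction, however large the population is. In particular, the restriction $\epsilon>1$ met by quasi-multinomial sampling is not inherent in sampling.

For a comparison, take $\epsilon=2$. Quasi-multinomial sampling of a large file needs $\gamma=1/(e-1)\doteq.582$ (Hoshino, 2023, Table 1). With this weight, flat sampling has $f\ge1-1/e$, and its risk is at most $.582\,n+O(J)$.

Under BPD sampling, write $N=n+J\gamma$ and $\pi_j=(n_j+\gamma)/N$. The risk of (2) is then $(N^2/m)\,\phi\,(1-\sum_j\pi_j^2)$, where $\phi\ge1$ is the variance inflation factor. Hoshino (2023) reports $\phi\doteq3.98$ for quasi-multinomial sampling with $m=N=1000$. The gain of flat sampling widens with the budget, since the constant in (5) decreases exponentially in $\epsilon$.

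## 5 Concluding Discussion

We can now compare sampling with discrete Laplace noise for a fixed budget. When $n=O(J)$, which includes sparse tables, (8) shows that flat sampling with about one dummy per cell has risk $O(J)$. It thus matches the order of Laplace noise while publishing unbiased microdata of fixed size. When $J$ and $n/J$ are large and $\mu=o(J)$, every noninformative design loses a factor of order at least $n/J$. Removing this factor takes about $J^2\log(n/J)/(2\epsilon)$ dummies.

The quadratic requirement is a feature of pure privacy. Under $(\epsilon,\delta)$-differential privacy, it is well known that one may publish everybody with $O(\log(1/\delta))$ dummies per cell and obtain risk $O(J)$; see, e.g., Murakami et al. (2025). Our lower bounds also apply to a server that deletes, copies and pads encrypted records, since a server that cannot read the records necessarily runs a noninformative design.

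The results do not restrict masks that inspect the attributes, such as Laplace noise itself or thinning at rates that depend on the cell. Within noninformative designs, we have not determined the exact constant when $\mu/J$ tends to a positive finite limit. Nor have we closed the gap between $J-2$ and $J+2$ in (7), which matters only for small tables.

## Appendix—Proofs

Let $S=\{i:W_i\ge1\}$ be the set of sampled individuals. If $\boldsymbol x$ and $\boldsymbol x'$ differ in $t$ individuals, an $\epsilon$-DP design satisfies
$$\mathrm P(\vec m\in\mathcal O;\boldsymbol x)\le e^{\epsilon t}\,\mathrm P(\vec m\in\mathcal O;\boldsymbol x')\tag{9}$$
for every set $\mathcal O$. Random populations are always independent of $(\boldsymbol W,\boldsymbol D)$. The proof of Theorem 3, given last, does not use the other theorems.

We need three standard facts.

**(a)** Condition independent integer variables with log-concave probability functions on their sum. The conditional expectation of a coordinatewise nondecreasing function is nondecreasing in the sum (Efron, 1965). The conditional distribution is negatively associated (Joag-Dev and Proschan, 1983). In particular, nondecreasing functions of distinct coordinates have nonpositive covariance, and $\mathrm E\prod_jH(X_j)\le\prod_j\mathrm EH(X_j)$ for nonnegative nonincreasing $H$.

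**(b)** A binomial or Poisson distribution of variance $\sigma^2$ has no point probability above $1/\sigma$. This follows by Fourier inversion, since its characteristic function is bounded in modulus by $\exp(-2\sigma^2\xi^2/\pi^2)$ on $[-\pi,\pi]$.

**(c)** The negative binomial distribution of shape $r$ and mean $\nu$ is
$$\mathrm{nb}(z;r,\nu)=\frac{\Gamma(r+z)}{\Gamma(r)\,z!}\Big(\frac r{r+\nu}\Big)^r\Big(\frac\nu{r+\nu}\Big)^z .$$
For $z\ge1$, Stirling's formula gives
$$\mathrm{nb}(z;r,\nu)=\sqrt{\frac{r}{2\pi z(r+z)}}\;e^{-\Delta},\qquad0\le\Delta\le\frac{(z-\nu)^2}{\nu}+\frac1{12r}+\frac1{12z}.\tag{10}$$
Here $\Delta$ is the sum of the Stirling remainder and $z\log(z/\nu)-(r+z)\log\{(r+z)/(r+\nu)\}$. The latter lies between $0$ and $(z-\nu)^2/\nu$.

### Two lemmas

The first lemma says that a thin sample is rarely accurate, even if its members are identified.

**Lemma 1** *Fix $f\in(0,1)$ and $0<v<(1-f)/f$. Let $a>0$ be so small that*
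$$\sigma^2:=\frac{(1-f)(1+a)}{f+a}>v .$$
*Suppose that $d\to\infty$, $L:=n/d\to\infty$ and $n'=n-o(n)$. Draw the probabilities of $d$ cells from the symmetric Dirichlet distribution with parameter $\alpha=\lceil aL\rceil$, and assign $n'$ individuals to the cells independently with these probabilities. Let $\vec n$ be the resulting frequencies. There is $c>0$ such that eventually*
$$\mathrm P\big(\|\vec n-\psi(\boldsymbol x_U)\|^2\le vn\big)\le e^{-cd}$$
*for every fixed set $U$ of at most $fn$ of these individuals and every function $\psi$ of their cells $\boldsymbol x_U$.*

*Proof.* Enlarging $U$, we assume $|U|=k=\lfloor fn\rfloor$. Let $\vec s$ be the frequencies in $U$, and put
$$l=n'-k,\qquad\tau=\frac l{k+d\alpha}\to\frac{1-f}{f+a}.$$
Write $b_r(z)=\mathrm{nb}(z;r,r\tau)$, so that $b_r*b_{r'}=b_{r+r'}$. Given $\boldsymbol x_U$, the vector $\vec z=\vec n-\vec s$ has the Dirichlet-multinomial probability
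$$\frac{\prod_jb_{\alpha+s_j}(z_j)}{b_{k+d\alpha}(l)},\qquad\sum_jz_j=l .$$
By (10), the denominator is at least a constant times $n^{-1/2}$. The mode of $b_\alpha$ is of order $L$, so (10) also gives $\max b_{\alpha+s_d}\le\max b_\alpha=O(L^{-1/2})$.

For a fixed $\lambda>0$, define
$$H(s)=\sup_{w\in\mathbb R}\sum_zb_{\alpha+s}(z)\exp\{-\lambda(z-w)^2/L\}.$$
The indicator of $\|\vec z-\vec w\|^2\le vn$ is at most $\exp\{\lambda vd-\lambda\sum_{j<d}(z_j-w_j)^2/L\}$. Bounding the last factor of the numerator by its maximum and summing over $z_1,\dots,z_{d-1}$, we obtain
$$\mathrm P\big(\|\vec n-\psi\|^2\le vn\mid\boldsymbol x_U\big)\le O(\sqrt d)\,e^{\lambda vd}\prod_{j<d}H(s_j).$$
The convolution property makes $H$ nonincreasing. The vector $\vec s$ consists of independent negative binomial variables of shape $\alpha\ge1$ conditioned on their sum. Hence (a) bounds the expectation of the product by $\{\mathrm EH(s_1)\}^{d-1}$.

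Since $s_1$ has mean $k/d$ and variance $O(L)$, we have $s_1/L\to f$ in probability. If $s/L\to f$, the central limit theorem for sums of geometric variables shows that $b_{\alpha+s}$, centered and scaled by $\sqrt L$, converges to $N(0,\sigma^2)$. The functions $z\mapsto\exp\{-\lambda(z-w)^2\}$ are bounded and Lipschitz uniformly in $w$. Therefore
$$\mathrm EH(s_1)\to(1+2\lambda\sigma^2)^{-1/2}.$$
Because $v<\sigma^2$, a small $\lambda$ satisfies $\lambda v<\frac12\log(1+2\lambda\sigma^2)$. This proves the lemma. □

The second lemma says that privacy forces thin samples to be accurate with some probability.

**Lemma 2** *Consider an $\epsilon$-DP design with $\mathrm E(D_J)\le\mu$ and an estimator of maximum risk $\mathcal R$. Let $\boldsymbol x$ be random in $[J-1]^n$, and fix $f\in(0,1)$ and $V>0$. Let $\beta$ be the supremum of $\mathrm P(\|\vec n-\psi(\boldsymbol x_U)\|^2\le V)$ over all sets $U$ with $|U|\le fn$ and all functions $\psi$. Then for integers $0\le u<t\le n$,*
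$$1-\frac{\mu}{u+1}-\frac{\mathcal R}{V}\le e^{\epsilon t}\max\Big\{\beta,\ \binom tu(1-f)^{t-u}\Big\}.\tag{11}$$

*Proof.* Let $\mathcal O$ be the set of $\vec m$ with $m_J\le u$ and $\|\hat n(\vec m)-\vec n\|^2\le V$, where $\vec n$ is the frequency vector of $\boldsymbol x$. Under $\boldsymbol x$ we have $m_J=D_J$. By Markov's inequality, the probability of $\mathcal O$ is at least the left hand side of (11).

Choose a set $T$ of $t$ individuals uniformly at random, and move them to cell $J$ to obtain $\boldsymbol x'$. We bound the probability of the same $\mathcal O$ under $\boldsymbol x'$, conditionally on $(\boldsymbol W,\boldsymbol D)$.

If $|S|\le fn$, then given $T$ the output is a function of $\boldsymbol x_S$, and the probability is at most $\beta$. If $|S|>fn$, then $m_J\le u$ requires at least $t-u$ members of $T$ to lie outside $S$. This has probability at most $\binom tu(1-f)^{t-u}$. Averaging (9) over $(\boldsymbol x,T)$ completes the proof. □

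### Proof of Theorem 1

*Upper bound.* Apply Theorem 3 with $\mu^*=\min\{\mu,(n/J)^{1/4}\}$. The fraction $f$ is bounded away from zero by (8). Summing (8) over the cells gives a risk of at most
$$(1+o(1))\frac{n(1+1/\mu)}{\omega}+O(\sqrt{nJ}),$$
and the last term is $o(n)$.

For the lower bound, take any sequence of $\epsilon$-DP designs of load at most $\mu$, and estimators with maximum risks $\mathcal R$. Passing to a subsequence, we may assume that $\mu\to\mu_0\in(0,\infty]$.

*The case $\mu_0=\infty$.* Suppose that $\mathcal R\le v_0n$ along a subsequence, where $v_0<1/\omega$. Choose $v$ and $f$ with
$$v_0<v<(1-f)/f<1/\omega .$$
The last inequality means $e^\epsilon(1-f)<1$. Relabel the cells so that $\mathrm E(D_J)\le\mu$, and apply Lemma 2 with $V=vn$ and the population of Lemma 1 on $d=J-1$ cells.

Put $u=\lceil C_1\mu\rceil$, where $C_1$ is so large that the left hand side of (11) stays above a positive constant. Put $t=C_2u$, where the integer $C_2\ge2$ is so large that
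$$e^{\epsilon t}\binom tu(1-f)^{t-u}\le\Big[\frac{eC_2}{1-f}\{e^\epsilon(1-f)\}^{C_2}\Big]^u\le2^{-u}\to0 .$$
Since $t=o(J)$, eventually $t\le n$, and Lemma 1 gives $e^{\epsilon t}\beta\to0$. This contradicts (11). Hence $\liminf\mathcal R/n\ge1/\omega$.

*The case $\mu_0<\infty$.* Write $\varphi(w)=(1+1/w)/\omega$ and $\bar D=\sum_jD_j/J$. We use the following random population, which depends on a parameter $a>0$.

Let $r=\lfloor\sqrt J\rfloor$, and choose disjoint sets $A$ and $B$ of $r$ cells each, uniformly at random. Place one individual in each cell of $A$, using a uniformly random injection from $A$ to $[n]$. Leave the cells of $B$ empty. Assign the remaining $n-r$ individuals to the remaining $J-2r$ cells as in Lemma 1.

**Claim.** *Fix $\mu'>0$ and $0<v<\varphi(\mu')$. For every sufficiently small $a$,*
$$\mathrm P\big(\bar D\le\mu',\ \|\hat n-\vec n\|^2\le vn\big)\to0 .$$

To prove the claim, choose $f$ with $v<(1-f)/f<\varphi(\mu')$, and take $a$ small enough for Lemma 1. The second inequality is equivalent to $e^\epsilon(1-f)<1+f/\mu'$. Thus we can fix $\kappa>1$ with
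$$e^\epsilon(1-f)<\kappa<1+f/\mu' .\tag{12}$$

Suppose that the probability in the claim stays above a positive constant along a subsequence. Condition on $(\boldsymbol W,\boldsymbol D)$, $A$, $B$ and the injection. Lemma 1 then shows that $|S|\le fn$ and $\|\hat n-\vec n\|^2\le vn$ occur together with probability $o(1)$. Hence the event
$$\bar D\le\mu',\qquad|S|>fn,\qquad\|\hat n-\vec n\|^2\le vn\tag{13}$$
also has probability bounded away from zero.

*Step 1: occupied cells have heavier tails than empty cells.* Let $G(y)$ be the fraction of all cells with $D_j\ge y$. Let $G_A(y)$ and $G_B(y)$ be the fractions of the cells of $A$ and of $B$ with $m_j\ge y$. Given $(\boldsymbol W,\boldsymbol D)$, these cells and their residents are simple random samples. Chebyshev's inequality gives, for each fixed $y\ge1$,
$$G_B(y)=G(y)+o_p(1),\qquad G_A(y)\ge G(y)+\frac{|S|}n\{G(y-1)-G(y)\}-o_p(1).$$
On (13) we have $\sum_{y\ge1}G(y)\le\mu'$, and $G(M)\le\mu'/M$ for every integer $M\ge1$. Therefore
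$$\sum_{y=1}^M\{G_A(y)-\kappa G_B(y)\}\ge f(1-\mu'/M)-(\kappa-1)\mu'-o_p(1).$$
By (12), we can fix $M\ge4\mu'$ so that the constant on the right is positive. Denote it by $2M\zeta$.

Outside an event of probability $o(1)$, (13) now implies that $G_B(M)\le1/2$, and that $G_A(y)\ge\kappa G_B(y)+\zeta$ for some $y\in[M]$. Round this $G_B(y)$ up to a positive multiple $g$ of $\zeta/\kappa$. There are finitely many possible pairs $(y,g)$. Hence, along a further subsequence, there are fixed $y$, $g>0$ and $c_1>0$ such that
$$\|\hat n-\vec n\|^2\le vn,\qquad G_B(y)\le g,\qquad G_A(y)\ge\kappa g,\qquad G_B(M)\le1/2\tag{14}$$
hold together with probability at least $c_1$.

*Step 2: moving the residents.* Fix an integer $t>M$. Choose $T\subset A$ of size $t$ and a cell $j_0\in B$, independently and uniformly. Move the $t$ residents of $T$ to $j_0$ to obtain $\boldsymbol x'$. Let $\mathcal O$ be the set of outputs with
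$$\|\hat n-\vec n\|^2\le vn,\qquad G_B(y)\le g,\qquad m_j\ge y\ \ (j\in T),\qquad m_{j_0}<M,$$
where $\vec n$ still refers to $\boldsymbol x$. By (14), the probability of $\mathcal O$ under $\boldsymbol x$, averaged over all the random choices, is at least $\frac12c_1(\kappa g)^t-o(1)$.

Under $\boldsymbol x'$, the case $|S|\le fn$ contributes $o(1)$ by Lemma 1, because the individuals outside $A$ are unchanged. Now fix $(\boldsymbol W,\boldsymbol D)$ with $|S|>fn$. The event $\mathcal O$ requires two things.

* At most $M$ of the moved individuals belong to $S$. This has probability at most $t^M(1-f)^{t-M}$.
* All cells of $T$, and at most $gr$ cells of $B\setminus\{j_0\}$, have $D_j\ge y$. The union of these two sets has $r+t-1$ cells, of which at most $gr+t$ then have $D_j\ge y$. Since $T$ is a uniform subset of the union, this has probability at most $(g+t/r)^t$.

The first requirement concerns only the random individuals, and the second only the random cells. They are therefore independent. Applying (9) and passing to the limit, we obtain
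$$\tfrac12c_1\kappa^t\le e^{\epsilon t}\,t^M(1-f)^{t-M}.$$
By (12), this is false for large $t$. The claim follows.

It remains to average over $\bar D$. Let $\ell$ be the tangent line at $\mu_0$ of the decreasing convex function $\varphi$. Fix $0<\eta<1/\omega$ and an integer $I$ with $\ell(I\eta)\le0$. Apply the claim, with one common $a$, to $\mu'=i\eta$ and $v=\varphi(i\eta)-\eta$ for all $i\in[I]$. With probability $1-o(1)$,
$$\|\hat n-\vec n\|^2/n\ge\ell(\bar D+\eta)-\eta .$$
Indeed, the claim gives this when $\bar D\le I\eta$, and otherwise the right hand side is negative. The right hand side is bounded above, and $\mathrm E(\bar D)\le\mu$. Thus $\liminf\mathcal R/n\ge\ell(\mu_0+\eta)-\eta$. Letting $\eta\to0$ gives $\liminf\mathcal R/n\ge\varphi(\mu_0)$. □

### Proof of Theorem 2

Constants in this proof depend only on $\epsilon$ and $\eta$.

**Lower bound.** Take an $\epsilon$-DP design of load at most $\mu$, and an estimator of finite maximum risk $\mathcal R$. We first show that
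$$\mathcal R\ge\frac{\lfloor J/2\rfloor}{2(1+e^\epsilon)}.\tag{15}$$
For $k\le J/2$, place individual $k$ in cell $2k-1$ or $2k$ by a fair coin, and place all other individuals in cell 1. Given the other coins, any guess of the $k$th coin errs with probability at least $1/(1+e^\epsilon)$. Guess by the candidate nearest to $\hat n$ on these two cells. An error implies a squared loss of at least $1/2$ on them. Summing over $k$ gives (15).

Put $u=\lfloor(1+\eta/2)\mu\rfloor$ and $t=\lceil(1+\eta)\mu\rceil$. If $t>n$, the second term of the lower bound in (7) is at most $n\exp\{-2\epsilon n/(J-2)\}=O(J)$, and (15) suffices. Assume $t\le n$.

Relabel the cells so that $\mathrm E(D_J)\le\mu$. Apply Lemma 2 with $V=6\mathcal R/\eta$ and with $x_i$ independent and uniform on $d=J-1$ cells. The left hand side of (11) is at least $\eta/6$, and $t-u\ge\eta t/4$. Choose $f$ so close to one that $2e^\epsilon(1-f)^{\eta/4}\le\eta/7$. Then
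$$e^{\epsilon t}\binom tu(1-f)^{t-u}\le(\eta/7)^t<\eta/6,$$
so (11) forces
$$\beta\ge e^{-\epsilon t}\eta/6 .\tag{16}$$

If $|U|\le fn$, the $l\ge(1-f)n$ individuals outside $U$ have multinomial frequencies independent of $\boldsymbol x_U$. Represent these as Poisson variables conditioned on their sum. By (b) and Stirling's formula, every point probability is at most
$$e\sqrt l\,(d/l)^{d/2}=e\sqrt d\,(d/l)^{(d-1)/2}.$$
A frequency vector is determined by its first $d-1$ coordinates. A ball of radius $\sqrt V$ in dimension $d-1$ contains at most $\{4\pi e(V+d)/(d-1)\}^{(d-1)/2}$ integer points, as is seen by enlarging its radius by $\sqrt d/2$ and comparing volumes. Hence, for an absolute constant $C_0$,
$$\beta\le\Big\{\frac{C_0(V+J)}{(1-f)n}\Big\}^{(J-2)/2}.$$
With (16) and $t\le(1+\eta)\mu+1$, this shows that $V+J$ is at least a constant times $n\exp\{-2(1+\eta)\epsilon\mu/(J-2)\}$. By (15), $V+J=O(\mathcal R)$. The lower bound follows.

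**Upper bound.** *Step 1: two components.* Choose $\kappa>0$ and then $0<b\le\eta\epsilon/2$ so small that $e^b-1<\kappa$ and
$$(1+1/\kappa)^\kappa\le e^{\epsilon/4},\qquad\{1-(e^b-1)/\kappa\}^{-\kappa}\le e^{\epsilon/4}.\tag{17}$$
Let $h\in\mathbb N_0$ and $0<p\le1/2$, both chosen below, and put $q=1-p$. Define two distributions on $\mathbb N_0$ by
$$g_0(z)\propto\exp\{-(\epsilon-b)(h-z)_+-b(z-h)_+\},\qquad g_1(z)\propto\exp(-b|z-h|).$$
Both satisfy $g(z-1)\le e^bg(z)$, and both have a second moment about $h$ that is bounded uniformly in $h$. Also $g_0(z)\le e^{\epsilon-b}g_0(z-1)$ for $z\ge1$. Comparing the normalizing constants gives
$$g_0\le2g_1,\qquad g_0(0)\le2e^{-(\epsilon-2b)h}g_1(0).\tag{18}$$

Within each component, all $W_i$ and $D_j$ are independent. In the main component $P$, $W_i$ is Bernoulli with mean $q$ and $D_j\sim g_0$. In the rare component $Q$, $W_i\sim\mathrm{nb}(\cdot\,;\kappa,q)$ and $D_j\sim g_1$. The count of a cell of $t$ individuals has the respective distributions
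$$P_t=\mathrm{bin}(\cdot\,;t,q)*g_0,\qquad Q_t=\mathrm{nb}(\cdot\,;\kappa t,qt)*g_1,$$
where both first factors are the point mass at zero if $t=0$.

Convolution preserves the inequality $g(z-1)\le e^bg(z)$. Hence, for the multiplicity $W$ of the rare component,
$$\mathrm P(W=0)\le Q_{t+1}(y)/Q_t(y)\le\mathrm E(e^{bW}).$$
By (17), this ratio lies in $[e^{-\epsilon/4},e^{\epsilon/4}]$. Thus $Q$ is $(\epsilon/2)$-DP.

For the main component, $P_{t+1}(y)=pP_t(y)+qP_t(y-1)$. The two ratio bounds on $g_0$ give
$$P_{t+1}(y)\le e^bP_t(y),\qquad P_t(y)\le e^{\epsilon-b}P_{t+1}(y)+g_0(0)\,\mathrm{bin}(y;t,q).\tag{19}$$

*Step 2: the rare component dominates the main one.* We claim that for all $t$ and $y$,
$$\mathrm{bin}(y;t,q)\le\Lambda\,\mathrm{nb}(y;\kappa t,qt),\qquad\Lambda=C_1p^{-1/2}.\tag{20}$$
The case $t=0$ is trivial. For $t\ge1$ and $y<t$, the ratio of the two probabilities is multiplied by
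$$\frac{(t-y)(\kappa+q)}{p(\kappa t+y)}$$
when $y$ increases by one. This factor is at least one exactly when $y\le qt$. The ratio is therefore largest at $y=\lceil qt\rceil$. At that point the binomial probability is at most $(tpq)^{-1/2}$ by (b), and the negative binomial probability is at least a constant times $t^{-1/2}$ by (10). This proves (20).

By (18) and (20),
$$P_t(y)\le2\Lambda Q_t(y),\qquad g_0(0)\,\mathrm{bin}(y;t,q)\le2\Lambda e^{-(\epsilon-2b)h}Q_t(y).$$
Let $\boldsymbol x'$ result from moving one individual of $\boldsymbol x$. Use the second inequality of (19) in the cell of arrival and the first in the cell of departure. We obtain
$$P(\vec m;\boldsymbol x)\le e^\epsilon P(\vec m;\boldsymbol x')+(2\Lambda)^Je^{-(\epsilon-2b)h}Q(\vec m;\boldsymbol x).$$
Also $e^{\epsilon/2}Q(\vec m;\boldsymbol x)\le e^\epsilon Q(\vec m;\boldsymbol x')$. Hence the mixture $(1-p)P+pQ$ is $\epsilon$-DP whenever
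$$(2\Lambda)^Je^{-(\epsilon-2b)h}\le p\,(e^{\epsilon/2}-1).$$
For a sufficiently large constant $C_2$, this holds with
$$p=C_2\exp\Big\{-\frac{2(\epsilon-2b)h}{J+2}\Big\},\tag{21}$$
provided that this value is at most $1/2$.

*Step 3: fixing the size.* Put
$$U_1=\sum_i(W_i-q)^2+\Big\{\sum_i(W_i-q)\Big\}^2,\qquad U_2=\sum_j(D_j-h)^2 .$$
Under the mixture, $\mathrm E(U_1)\le C_3pn$ and $\mathrm E(U_2)\le C_3J$, where $C_3$ does not depend on $p$ or $h$.

The size of the file is a function of $\vec m$ whose distribution does not depend on $\boldsymbol x$. Conditioning on it therefore preserves $\epsilon$-DP. By Markov's inequality, there is a size $m$ of positive probability for which the conditional design satisfies
$$\mathrm E(U_1)\le3C_3pn,\qquad\mathrm E(U_2)\le3C_3J .$$
This design is symmetric. Its load differs from $h$ by at most $\sqrt{3C_3}$, and $(f-q)^2\le3C_3p$.

Take $h=\lfloor\mu-\sqrt{3C_3}\rfloor$, and define $p$ by (21). Suppose first that $h\ge0$ and $p\le\min\{1/4,1/(48C_3)\}$. Then the load is at most $\mu$, and $f\ge1/2$. By symmetry, for $i\ne i'$,
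$$\mathrm E\{(W_i-q)(W_{i'}-q)\}\le\frac{\mathrm E[\{\sum_k(W_k-q)\}^2]}{n(n-1)} .$$
Hence $\mathrm E\sum_j\{\sum_{i:x_i=j}(W_i-q)\}^2\le\mathrm E(U_1)$ for every population. The risk of (2) is therefore at most
$$f^{-2}\sum_j\mathrm E(m_j-qn_j-h)^2\le8\,\mathrm E(U_1+U_2)\le24C_3(pn+J).$$
Since $\epsilon-2b\ge(1-\eta)\epsilon$, this is the upper bound in (7).

In the remaining case $\mu=O(J)$, so the exponential in the upper bound of (7) is bounded below by a positive constant. Theorem 3 with $\mu^*=1$ gives a risk of $O(n+J)$, which suffices. □

### Proof of Corollary 1

Suppose that $R(n,J,\mu)=O(J)$. Since $R$ is nonincreasing in $\mu$, the lower bound of (7) at load one shows that eventually $\mu\ge1$. For every fixed $\eta\in(0,1)$, the same bound then gives
$$\frac{2(1+\eta)\epsilon\mu}{J-2}\ge\log(n/J)-O(1),$$
which proves the first assertion. For the second, use the upper bound of (7) with a parameter $\eta'$ such that $(1-\eta')(1+\eta)>1$. □

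### Proof of Theorem 3

Put $F(t,y)=\sum_{k=0}^y\binom tk\omega^k$, with $F(t,-1)=0$. Summing over the configurations that produce $\vec m$, we find that $\mathrm P(\vec m;\boldsymbol x)$ is proportional to $\prod_jF(n_j,m_j)$, with a normalizing constant that does not depend on $\boldsymbol x$. Pascal's rule gives
$$F(t+1,y)=F(t,y)+\omega F(t,y-1),$$
so $F(t+1,y)/F(t,y)\in[1,e^\epsilon]$. Moving one individual multiplies the probability by one such ratio and divides it by another. Hence the design is $\epsilon$-DP.

For any $\theta\in(0,1)$, flat sampling is the distribution of independent Bernoulli variables with odds $\omega\theta$ and geometric variables with ratio $\theta$, conditioned on the sum $m$. Thus (a) applies, and
$$\mathrm V(m_j)\le n_jf(1-f)+\mathrm V(D_j).$$

The probability of $D_j=z$ is proportional to the coefficient of $s^{m-z}$ in $(1+\omega s)^n(1-s)^{-(J-1)}$, which is log-concave in $z$. It follows that $\mathrm P(D_j\ge k+l)\le\mathrm P(D_j\ge k)\,\mathrm P(D_j\ge l)$. Summing over $l\ge1$ gives
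$$\mathrm E(D_j-k)_+\le\mu\,\mathrm P(D_j\ge k).$$
The case $k=1$ yields $\mathrm P(D_j\ge1)\ge\mu/(1+\mu)$. Summing over $k\ge1$ yields $\mathrm E\{D_j(D_j-1)\}\le2\mu^2$, that is, $\mathrm V(D_j)\le\mu(1+\mu)$. This proves the first inequality of (8).

Replacing individual $i$ by a dummy in cell $j$ is a bijection from $\{W_i=1\}$ onto $\{W_i=0,\,D_j\ge1\}$, and it divides probabilities by $\omega$. By negative association,
$$f=\omega\,\mathrm P(W_i=0,\,D_j\ge1)\ge\omega(1-f)\,\mathrm P(D_j\ge1)\ge\omega(1-f)\frac{\mu}{1+\mu}.$$
This is the second inequality of (8).

Finally, $J\mu=m-nf$, and $f$ is nondecreasing in $m$ by (a). The load is therefore at most $1/J$ at $m=1$, increases by at most $1/J$ at each step, and diverges with $m$. The largest $m$ whose load is at most $\mu^*$ has the required property. □

## References

[1] Abowd, J., Ashmead, R., Cumings-Menon, R., Garfinkel, S., Kifer, D., Leclerc, P., Sexton, W., Simpson, A., Task, C. and Zhuravlev, P. (2021). An uncertainty principle is a price of privacy-preserving microdata. *Advances in Neural Information Processing Systems*, **34**.

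[2] Balcer, V. and Vadhan, S. (2019). Differential privacy on finite computers. *Journal of Privacy and Confidentiality*, **9**(2).

[3] Bonnéry, D.B. and Jamme, J. (2025). Differential privacy and survey sampling. arXiv:2506.14620.

[4] Bun, M., Drechsler, J., Gaboardi, M., McMillan, A. and Sarathy, J. (2022). Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. *Symposium on Foundations of Responsible Computing*. arXiv:2007.12674.

[5] Chaudhuri, K. and Mishra, N. (2006). When random sampling preserves privacy. *Advances in Cryptology - CRYPTO 2006*, 198–213.

[6] Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 265–284.

[7] Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, **36**, 272–279.

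[8] Feldman, V., McMillan, A. and Talwar, K. (2026). Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139.

[9] Ghazi, B., Kumar, R. and Manurangsi, P. (2023). Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. arXiv:2305.17634.

[10] Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 705–714.

[11] Hoshino, N. (2023). Differentially private sampling from a finite population. *Discussion Paper Series*, **74**, Faculty of Economics and Management, Kanazawa University.

[12] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, **11**, 286–295.

[13] Li, N., Qardaji, W. and Su, D. (2012). On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy. *ASIACCS 2012*. arXiv:1101.2604.

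[14] Lin, Y., Wang, E., Ma, Y.-A. and Wang, Y.-X. (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

[15] Machanavajjhala, A., Kifer, D., Abowd, J., Gehrke, J. and Vilhuber, L. (2008). Privacy: Theory meets practice on the map. *IEEE 24th International Conference on Data Engineering*, 277–286.

[16] Murakami, T., Sei, Y. and Eriguchi, R. (2025). Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. *IEEE Symposium on Security and Privacy*.
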